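# A Short Proof of the Rademacher Bounds for Ensembles of Kernel Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the Rademacher complexity bounds of Cortes, Mohri, and Rostamizadeh for ensembles of predictors built from $p$ base kernels. The original analysis imports a moment inequality whose proof requires fine estimates of multinomial coefficients. We replace those estimates by one observation: if every index in a sequence occurs an even number of times, then the first index occurs again. The only other tools are the Cauchy-Schwarz, Hölder, Jensen, and AM-GM inequalities. Both the $L_1$ and the $L_q$ theorem are obtained in full, with the constant $\eta_0=\frac{23}{22}$ lowered to $1$.

## 1 Introduction

An ensemble of kernel predictors (EKP) is a non-negative combination of $p$ hypotheses, each taken from the reproducing kernel Hilbert space (RKHS) of its own kernel. How fast does the complexity of such ensembles grow with $p$?

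The main theorem of Cortes, Mohri, and Rostamizadeh [4, Theorem 1] answers this question for convex combinations. It bounds the empirical Rademacher complexity in terms of the traces of the kernel matrices, and shows that for bounded kernels the growth is at most of order $\sqrt{\log p}$. A companion result [4, Theorem 2] treats $L_q$ regularization. The difficulty of both lies in the inequality

$$\mathrm{E}_{\boldsymbol\sigma}\big[(\boldsymbol\sigma^\top\mathbf K\boldsymbol\sigma)^r\big]\le\big(\eta_0\,r\operatorname{Tr}[\mathbf K]\big)^r,\qquad \eta_0=\tfrac{23}{22},\tag{1}$$

for a positive semidefinite matrix $\mathbf K$ and a vector $\boldsymbol\sigma$ of random signs, which [4] quotes from [3, Lemma 1].

**Previous work on these bounds.** The proof of (1) expands the power, groups the terms by the multiplicities of their indices, and compares multinomial coefficients of orders $2r$ and $r$. A rough comparison gives $2$ in place of $\eta_0$ [2], and Stirling-type estimates give $\frac{23}{22}$ [3]. Kloft and Blanchard [7] found a shorter derivation of the corresponding bound for learning kernels. It takes the Khintchine-Kahane inequality as given, and its conclusion has $2r$ in place of $\eta_0r$. Maurer and Pontil [9] use the bounded difference inequality and an integration of tails. Their bound covers infinitely many kernels, but has a different form and different constants.

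**Relationship with Khintchine's inequality.** The moment inequality we prove (Lemma 1) is known: it is the Hilbert space form of Khintchine's inequality [6] with the sharp constant for even moments. Its usual proofs either compare multinomial coefficients, using $(2t)!\ge2^t\,t!$, or dominate the signs by Gaussian variables and then evaluate Gaussian moments. The idea of pairing equal indices is also classical. It underlies the Isserlis-Wick formula [5] and Buchholz's proof of the operator Khintchine inequality [1], and our deletion step is a weighted version of the usual recursion for counting pairings. Tropp [10] obtains a moment recursion with the same factor for matrix series, by summation by parts and a trace inequality.

**Our contribution.** We give a complete proof of both theorems of [4] in which this deletion step is applied directly to the expansion of $(\boldsymbol\sigma^\top\mathbf K\boldsymbol\sigma)^r$. The terms are never grouped by multiplicity, so there are no multinomial coefficients or factorials to estimate. No Gaussian comparison, diagonalization, or concentration inequality is needed either. We also dispense with the exact formula for the complexity [4, Proposition 1] and its projection argument, since a one-line upper bound suffices. The passage from moments to complexity by Jensen's inequality, and the choice $r=\lceil\log p\rceil$, are those of [2, 3, 4].

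Section 2 fixes the notation. Section 3 proves the moment inequality and then the bounds for $L_1$ and $L_q$ regularization.

## 2 Learning Scenario

We keep the notation of [4]. Let $K_1,\dots,K_p$ be positive definite symmetric kernels on a set $\mathcal X$, with RKHSs $\mathbb H_1,\dots,\mathbb H_p$. Fix radii $\Lambda_1,\dots,\Lambda_p\ge0$ and put $\Lambda_\star=\max_k\Lambda_k$. For $q\in[1,\infty]$, let $\Delta_q=\{\boldsymbol\mu\ge\mathbf 0:\|\boldsymbol\mu\|_q=1\}$. The $L_q$-regularized ensembles form the set

$$\mathcal E_p^q=\Big\{\sum_{k=1}^p\mu_kh_k:\ h_k\in\mathbb H_k,\ \|h_k\|_{\mathbb H_k}\le\Lambda_k,\ \boldsymbol\mu\in\Delta_q\Big\}.$$

Throughout, $S=(x_1,\dots,x_m)$ is an arbitrary sample and $\mathbf K_k=[K_k(x_i,x_j)]$ is the positive semidefinite matrix of $K_k$ on $S$. With $\sigma_1,\dots,\sigma_m$ independent and uniform on $\{-1,+1\}$, the quantity to be bounded is

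$$\widehat{\mathfrak R}_S(\mathcal E_p^q)=\frac1m\,\mathrm E_{\boldsymbol\sigma}\Big[\sup_{h\in\mathcal E_p^q}\sum_{i=1}^m\sigma_ih(x_i)\Big].$$

Any bound on it yields a margin guarantee in the standard way [8].

## 3 Theoretical Analysis

Let $Z_k=\Lambda_k\sqrt{\boldsymbol\sigma^\top\mathbf K_k\boldsymbol\sigma}$. The function $\sum_i\sigma_iK_k(x_i,\cdot)$ has squared norm $\boldsymbol\sigma^\top\mathbf K_k\boldsymbol\sigma$ in $\mathbb H_k$. Hence, for $h=\sum_k\mu_kh_k\in\mathcal E_p^q$, the reproducing property and the Cauchy-Schwarz inequality give

$$\sum_{i=1}^m\sigma_ih(x_i)=\sum_{k=1}^p\mu_k\Big\langle h_k,\sum_{i=1}^m\sigma_iK_k(x_i,\cdot)\Big\rangle_{\mathbb H_k}\le\sum_{k=1}^p\mu_kZ_k.\tag{2}$$

It remains to control the moments of each $Z_k$.

**Lemma 1.** *Let $\mathbf K\in\mathbb R^{m\times m}$ be symmetric positive semidefinite. Then, for every integer $n\ge1$,*

$$\mathrm E_{\boldsymbol\sigma}\big[(\boldsymbol\sigma^\top\mathbf K\boldsymbol\sigma)^n\big]\le\big(n\operatorname{Tr}[\mathbf K]\big)^n.$$

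*Proof.* Put $a_i=\sqrt{\mathbf K_{ii}}$, so that $|\mathbf K_{ij}|\le a_ia_j$. Call a sequence $(i_1,\dots,i_{2n})\in\{1,\dots,m\}^{2n}$ *even* if each index occurs in it an even number of times. Let $W_n$ be the sum of $a_{i_1}\cdots a_{i_{2n}}$ over the even sequences, with $W_0=1$. The expectation of $\sigma_{i_1}\cdots\sigma_{i_{2n}}$ is $1$ for an even sequence and $0$ for any other, so

$$\mathrm E_{\boldsymbol\sigma}\big[(\boldsymbol\sigma^\top\mathbf K\boldsymbol\sigma)^n\big]=\sum_{(i_1,\dots,i_{2n})\text{ even}}\mathbf K_{i_1i_2}\cdots\mathbf K_{i_{2n-1}i_{2n}}\le W_n.$$

In an even sequence, the first index occurs again at some position $j\in\{2,\dots,2n\}$. For fixed $j$ and $i$, deleting positions $1$ and $j$ maps the even sequences with $i_1=i_j=i$ bijectively onto the even sequences of length $2n-2$, and removes a factor $a_i^2$ from the product. All the products are non-negative, so counting a sequence for several values of $j$ can only increase the sum:

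$$W_n\le\sum_{j=2}^{2n}\sum_{i=1}^ma_i^2\,W_{n-1}=(2n-1)\operatorname{Tr}[\mathbf K]\,W_{n-1}.$$

Thus $W_n\le1\cdot3\cdots(2n-1)\operatorname{Tr}[\mathbf K]^n$. The $n$ numbers $1,3,\dots,2n-1$ have mean $n$, so by the AM-GM inequality their product is at most $n^n$. □

### 3.1 Rademacher complexity under $L_1$ regularization

**Theorem 1.** *Let $\mathbf v_{\boldsymbol\Lambda}=(\Lambda_1^2\operatorname{Tr}[\mathbf K_1],\dots,\Lambda_p^2\operatorname{Tr}[\mathbf K_p])^\top$. For every sample $S$ of size $m$ and every integer $r\ge1$,*

$$\widehat{\mathfrak R}_S(\mathcal E_p^1)\le\frac{\sqrt{r\,\|\mathbf v_{\boldsymbol\Lambda}\|_r}}{m}.$$

*In particular, when $p>1$ and $K_k(x,x)\le R^2$ for all $x$ and $k$,*

$$\widehat{\mathfrak R}_S(\mathcal E_p^1)\le\sqrt{\frac{e\lceil\log p\rceil\Lambda_\star^2R^2}{m}}.$$

*Proof.* For $\boldsymbol\mu\in\Delta_1$, the right-hand side of (2) is at most $\max_kZ_k\le(\sum_kZ_k^{2r})^{1/(2r)}$. By Jensen's inequality and Lemma 1,

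$$m\,\widehat{\mathfrak R}_S(\mathcal E_p^1)\le\Big(\sum_{k=1}^p\mathrm E_{\boldsymbol\sigma}[Z_k^{2r}]\Big)^{\frac1{2r}}\le\Big(\sum_{k=1}^p\big(r\Lambda_k^2\operatorname{Tr}[\mathbf K_k]\big)^r\Big)^{\frac1{2r}}=\sqrt{r\,\|\mathbf v_{\boldsymbol\Lambda}\|_r}.$$

Under the additional assumptions, $\|\mathbf v_{\boldsymbol\Lambda}\|_r\le p^{1/r}\Lambda_\star^2mR^2$. Take $r=\lceil\log p\rceil\ge1$, for which $p^{1/r}\le e$. □

These are the two statements of [4, Theorem 1], under the same hypotheses and with $1$ in place of $\eta_0$. No smaller universal constant can replace $\eta_0$ in the first statement: for $p=r=1$ and $\mathbf K_1=\mathbf I$, both sides equal $\Lambda_1/\sqrt m$.

### 3.2 Rademacher complexity under $L_q$ regularization

**Theorem 2.** *Let $r\ge1$ be a real number, let $\frac1q+\frac1r=1$, and let $\mathbf u=(\Lambda_1\sqrt{\operatorname{Tr}[\mathbf K_1]},\dots,\Lambda_p\sqrt{\operatorname{Tr}[\mathbf K_p]})^\top$. For every sample $S$ of size $m$,*

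$$\widehat{\mathfrak R}_S(\mathcal E_p^q)\le\frac{\sqrt{\lceil r/2\rceil}\,\|\mathbf u\|_r}{m}.$$

*In particular, when $K_k(x,x)\le R^2$ for all $x$ and $k$,*

$$\widehat{\mathfrak R}_S(\mathcal E_p^q)\le\sqrt{\frac{\lceil r/2\rceil\,p^{2/r}\Lambda_\star^2R^2}{m}}.$$

*Proof.* Let $n=\lceil r/2\rceil$. Since $r\le2n$, Jensen's inequality and Lemma 1 give

$$\mathrm E_{\boldsymbol\sigma}[Z_k^r]\le\big(\mathrm E_{\boldsymbol\sigma}[Z_k^{2n}]\big)^{\frac r{2n}}\le(\sqrt n\,u_k)^r.$$

For $\boldsymbol\mu\in\Delta_q$, Hölder's inequality bounds the right-hand side of (2) by $(\sum_kZ_k^r)^{1/r}$. Using Jensen's inequality once more,

$$m\,\widehat{\mathfrak R}_S(\mathcal E_p^q)\le\Big(\sum_{k=1}^p\mathrm E_{\boldsymbol\sigma}[Z_k^r]\Big)^{\frac1r}\le\sqrt n\,\|\mathbf u\|_r.$$

The second statement follows from $\|\mathbf u\|_r^2\le p^{2/r}\Lambda_\star^2mR^2$. □

Theorem 2 of [4] requires $r$ to be an integer and has $\eta_0r$ where we have $\lceil r/2\rceil$. Since $\lceil r/2\rceil\le r$ for every integer $r\ge1$, it follows from the result above.

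## 4 Conclusion

We proved the Rademacher complexity bounds of [4] for ensembles of kernel predictors from first principles. The combinatorial part of the analysis reduces to the recursion $W_n\le(2n-1)\operatorname{Tr}[\mathbf K]\,W_{n-1}$, obtained by deleting the first index of a sequence together with one of its repetitions. The resulting bounds are free of the constant $\frac{23}{22}$ and cover every $L_q$ regularization.

## References

[1] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Mathematische Annalen*, 319, 2001.

[2] C. Cortes, M. Mohri, and A. Rostamizadeh. New generalization bounds for learning kernels. arXiv:0912.3309, 2009.

[3] C. Cortes, M. Mohri, and A. Rostamizadeh. Generalization bounds for learning kernels. In *ICML*, 2010.

[4] C. Cortes, M. Mohri, and A. Rostamizadeh. Ensembles of kernel predictors. In *UAI*, 2011. Posted on arXiv in February 2012.

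[5] L. Isserlis. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika*, 12, 1918.

[6] A. Khintchine. Über dyadische Brüche. *Mathematische Zeitschrift*, 18, 1923.

[7] M. Kloft and G. Blanchard. The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. arXiv:1103.0790, 2011.

[8] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30, 2002.

[9] A. Maurer and M. Pontil. Structured sparsity and generalization. arXiv:1108.3476, 2011.

[10] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711, 2015.
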